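# ON THE LIPSCHITZ CONDITION IN THE IMPLICIT COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

Let $g$ be a continuous proper mapping of $\mathbb R^n$ onto itself, $n\ge3$, with connected level sets, and let $f$ be continuous and strongly monotone with respect to $g$. We show that the implicit complementarity problem is solvable if $f$ is locally Lipschitz, but that for every cone with interior points it can be unsolvable with $f$ and $g$ locally Hölder of every exponent less than one. The example rests on a mapping of degree zero with connected level sets which is locally Lipschitz up to a logarithmic factor.

## 1.

Let $H$ be a real Hilbert space, let $K\subset D\subset H$ be closed convex cones, and let $K^*$ be the dual cone of $K$. Two mappings $f,g:D\to H$ determine the implicit complementarity problem

$$\text{(I.C.P.)}\qquad \text{find } x\in D \text{ with } g(x)\in K,\quad f(x)\in K^*,\quad \langle g(x),f(x)\rangle=0 .$$

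The usual choices are $D=K$ and $D=H$. Isac [6] proved that a solution exists when $D=K$ and, for some $k,c>0$ and all $x,y$,

1) $\|f(x)-f(y)\|\le k\|g(x)-g(y)\|$,
2) $\langle f(x)-f(y),g(x)-g(y)\rangle\ge c\|g(x)-g(y)\|^2$,
3) $g$ is continuous and proper, and $g(K)=K$,
4) $k^2<2c$.

Under 2), $f$ is called *$c$-strongly monotone with respect to $g$*.

Assumption 4) is removed by rescaling $f$. If $g$ is one to one, then 1) can be replaced by the continuity of $f$, since Browder's theorem [2] applies to $f\circ g^{-1}$. Later work on such pairs uses degree theory (Pang and Yao [12]), conditions on the images of segments (László [9]), or the hypothesis that the range of $g+\lambda f$ contains that of $g$ (Le, Dao and Théra [10]).

We ask how far 1) can be weakened when $g$ is not one to one. If the level sets of $g$ are arbitrary, there is a simple Lipschitz counterexample in the plane. We therefore assume that they are connected and that $g(\partial D)\subset\partial D$. In $\mathbb R^n$, $n\ge3$, for cones with interior points, the answer then depends on the ordinary regularity of $f$.

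Our principal result, Theorem 1, gives unsolvable problems with any concave modulus of continuity $\omega$ such that $\int_0^1dt/\omega(t)<\infty$, for instance $t(\log1/t)^a$ with $a>1$. They satisfy 1) up to an arbitrarily small additive constant. Theorem 2 gives existence when $a<1/(n\lfloor n/2\rfloor)$. The two theorems determine the critical Hölder exponent, which is $1$, and the critical Sobolev exponent, which is $n$. The exact power of the logarithm is left open. For $n\le2$ continuity suffices. In infinite dimensions, with $D=H$, even Lipschitz continuity does not.

Continuous mappings of $S^n$ onto itself, $n\geq3$, with connected level sets and arbitrary degree are known from Wilson [16] and Walsh [15]; see also Bestvina [1]. These constructions are topological, and we know of no Hölder estimate for them. Differentiable mappings with connected level sets were studied by Church [3], and $W^{1,n}$ mappings of finite distortion by Kangasniemi and Onninen [7]. The new point here is that degree zero is compatible with almost Lipschitz regularity.

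The idea of filling the image from a Cantor set is Kaufman's [8]. Cantor sets with thin gaps were used for homeomorphisms by Ponomarev [13] and, under the same integral condition on $\omega$, by Goldstein and Hajłasz [4].

## 2.

Until Corollary 3, $D\subset\mathbb R^n$ is a closed convex cone with interior points, possibly $\mathbb R^n$ itself. The letter $C$ denotes positive constants which may change from line to line.

**DEFINITIONS.** 1) A *collapsing* is a continuous proper surjection whose level sets are connected. (Topologists call it monotone, a word we reserve for operators.)

2) A collapsing $g:D\to D$ is *admissible* if $g(\partial D)\subset\partial D$.

A collapsing is a closed mapping, so inverse images of connected sets are connected. In particular, a composition of collapsings is a collapsing.

Let $g:D\to D$ be continuous and proper with $g(\partial D)\subset\partial D$. Its Brouwer degree at $y$ is defined and locally constant for $y\notin g(\partial D)$. We write $d(g)$ for its value on $\operatorname{int}D$.

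Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\omega(0)=0$ and

$$\int_0^1\frac{dt}{\omega(t)}<\infty, \tag{1}$$

and let $0<\alpha<1$. We use two regularity properties of a mapping $G$.

$(R_\omega)$ On each bounded set, $\|G(x)-G(y)\|\le C\omega(\|x-y\|)$.

$(R_\alpha)$ On each bounded open subset of its domain, $G$ is $\alpha$-Hölder, belongs to $W^{1,p}$ for all $p<n$, and satisfies $\operatorname{meas}\{\|G'\|>\lambda\}\le C\lambda^{-n}$ for all $\lambda>0$.

**THEOREM.** [*Degree zero*] *Let $n\ge3$, and choose either $(R_\omega)$ or $(R_\alpha)$. There is an admissible $G:D\to D$ which has the chosen property and satisfies $d(G)=0$.*

**Proof.** Write $|\cdot|$ for the maximum norm and $x=(z,s)\in\mathbb R^{n-1}\times\mathbb R$. Put $Q=[-1,1]^n$ and $S=\partial Q$. We call $(z,s)\mapsto(z,|s|)$ the *fold*.

*Step 1: a model mapping.* Consider the pyramid $\Pi=\{(z,s):|z|\le s\le1\}$ and the surjection

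$$\Lambda_0:Q\to\Pi,\qquad \Lambda_0(z,s)=|s|\,(z,1).$$

Fix a piecewise linear (PL) homeomorphism $\kappa:\Pi\to Q$ which preserves the sign of the first coordinate. To obtain one, move the point $(0,\frac12)$ of $\Pi$ to the origin. Take a simplicial fan refining the face fans of both polytopes and the half-spaces $\pm x_1\ge0$, rescale its rays so that $\partial\Pi$ goes to $S$, and extend linearly.

Put $\Lambda=\kappa\Lambda_0:Q\to Q$. This mapping is Lipschitz. It sends each of the sets $S_\pm=S\cap\{\pm s\ge0\}$ onto $S$. It is one to one there, except that the equator $\{|z|=1,\ s=0\}$ goes to a single point. Since $n\ge3$, the equator is connected. Thus

$$\Lambda:S_+\to S\ \text{ and }\ \Lambda:S_-\to S\ \text{ are collapsings.} \tag{2}$$

Let $Tx=((-1)^{n-1}x_n,x_1,\dots,x_{n-1})$, a rotation of $Q$, and put

$$p_\pm(x)=\Big(\frac{x_1\pm1}2,x_2,\dots,x_n\Big),\qquad b_\pm(x)=\Big(\frac{x_1\pm x_n}2,x_2,\dots,x_n\Big),\qquad A_\pm=p_\pm T .$$

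Then $A_\pm(Q)=Q\cap\{\pm x_1\ge0\}$, $b_\pm(\Pi)=\Pi\cap\{\pm x_1\ge0\}$ and $\Lambda_0p_\pm=b_\pm\Lambda_0$. Hence $\varphi_\pm=A_\pm^{-1}\kappa b_\pm\kappa^{-1}$ is an orientation-preserving PL homeomorphism of $Q$, and

$$\Lambda A_\pm=A_\pm\varphi_\pm\Lambda T .$$

Every orientation-preserving PL homeomorphism of $S$ is PL isotopic to the identity [14, Chapter 3]. Choose such isotopies $\varphi^\tau_\pm$ and $T^\tau$, equal to $\varphi_\pm$ and $T$ at $\tau=0$ and to the identity at $\tau=1$. The mappings

$$\Psi_\pm:S\times[0,1]\to S,\qquad \Psi_\pm(u,\tau)=\varphi_\pm^\tau\Lambda T^\tau u,$$

are Lipschitz, and

$$A_\pm\Psi_\pm(u,0)=\Lambda(A_\pm u),\qquad \Psi_\pm(u,1)=\Lambda(u). \tag{3}$$

Moreover,

$$\text{every component of a level set of }\Psi_\pm\text{ meets }S\times\{1\}. \tag{4}$$

Indeed, after the substitution $v=T^\tau u$, the level set at $y$ is the inverse image under $\Lambda\times\mathrm{id}$ of the arc $\{((\varphi^\tau_\pm)^{-1}y,\tau):0\le\tau\le1\}$. By (2), its parts in $S_+\times[0,1]$ and in $S_-\times[0,1]$ are connected, and both reach $\tau=1$.

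*Step 2: iteration.* Let $F:Q\to Q$ be continuous with $F=\Lambda$ on $S$, and let $0<\varepsilon\le\frac12$. Define $\mathcal R_\varepsilon F:Q\to Q$ by

$$(\mathcal R_\varepsilon F)(A_\pm x)=\begin{cases}A_\pm F\big(x/(1-\varepsilon)\big),&|x|\le1-\varepsilon,\\[2pt] A_\pm\Psi_\pm\big(x/|x|,\ (1-|x|)/\varepsilon\big),&1-\varepsilon\le|x|\le1.\end{cases}$$

By (3), this mapping is well defined and continuous. It equals $\Lambda$ on $A_+(S)\cup A_-(S)$, a set which contains $S$. Given a nonincreasing sequence $\varepsilon_j\in(0,\frac12]$, put

$$\Gamma_j=\mathcal R_{\varepsilon_1}\cdots\mathcal R_{\varepsilon_j}\Lambda,\qquad m_j=\prod_{i\le j}(1-\varepsilon_i),\qquad t_j=2^{-j/n}.$$

For a word $w=w_1\dots w_j$ of signs, put $A_w=A_{w_1}\cdots A_{w_j}$. Define $P_w$ by $P_\emptyset=\mathrm{id}$ and $P_{w\pm}(x)=P_wA_\pm((1-\varepsilon_{j+1})x)$. Call the sets $P_w(Q)$ the *cells* of generation $j$. They are pairwise disjoint and have total volume $2^nm_j^n$. Each half $P_wA_\pm(Q)$ of a cell consists of the cell $P_{w\pm}(Q)$ and a surrounding *collar* of generation $j+1$. The boxes $A_w(Q)$, with $w$ of length $j$, cover $Q$.

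The common linear part $A$ of $A_\pm$ halves the coordinate directions in cyclic order. Therefore $\|A^j\|\le2t_j$ and $\|A^{-j}\|\le2/t_j$.

For $i\ge j$ we have $\Gamma_i=\Gamma_j$ outside the interiors of the cells of generation $j$, and $\Gamma_i$ maps each such cell $P_w(Q)$ into $A_w(Q)$. Hence $\Gamma_j$ converges uniformly to a continuous $\Gamma:Q\to Q$, with $\Gamma=\Lambda$ on $S$ and $\|\Gamma-\Gamma_j\|_\infty\le Ct_j$.

The linear part of $P_w$ is $m_jA^j$. So $\|\Gamma_j'\|\le C/(\varepsilon_im_i)$ on the collars of generation $i\le j$, and $\|\Gamma_j'\|\le C/m_j$ on the cells of generation $j$. Consequently, with $C$ independent of $j$,

$$\operatorname{Lip}\Gamma_j\le\frac{C}{\varepsilon_jm_j},\qquad \|\Gamma(x)-\Gamma(x')\|\le C\Big(\frac{\|x-x'\|}{\varepsilon_jm_j}+t_j\Big). \tag{5}$$

*Step 3: $\Gamma$ is a collapsing.* Fix $y\in Q$. Let $Y_j$ be the union of $\Gamma^{-1}(y)$ and those cells $P_w(Q)$ of generation $j$ for which $y\in A_w(Q)$. These sets are nonempty, compact and decreasing. Their intersection is $\Gamma^{-1}(y)$, because $\Gamma(Y_j)$ lies within $Ct_j$ of $y$. It suffices to show that every $Y_j$ is connected. We have $Y_0=Q$; suppose that $Y_j$ is connected.

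Let $P=P_w(Q)$ be one of the cells selected for $Y_j$, and put $y'=A_w^{-1}y$. If $y'\notin A_\pm(Q)$, then $Y_{j+1}$ misses the half $P_wA_\pm(Q)$. If $y'\in A_\pm(Q)$, its part in that half consists of $P_{w\pm}(Q)$ and the part of $\Gamma^{-1}(y)$ in the collar. This set is connected by (4).

If $y'$ belongs to both halves of $Q$, then $y'_1=0$, so $y'=\Lambda(x)$ for some $x$ with $x_1=0$. Then $\Gamma(P_wx)=y$, and $P_wx$ lies in both parts. Thus $Y_{j+1}\cap P$ is always nonempty and connected.

Suppose that $Y_{j+1}$ were split into two disjoint nonempty closed sets. Each selected cell $P$ would meet exactly one of them. Adding each $P$ to the set it meets would split $Y_j$, a contradiction.

*Step 4: regularity.* For $(R_\omega)$, take $\varepsilon_j=\min\{\frac12,\ t_j/\omega(t_j)\}$. This sequence is nonincreasing by concavity and summable by (1), so $\inf m_j>0$. If $t_{j+1}<\|x-x'\|\le t_j$, then (5) gives

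$$\|\Gamma(x)-\Gamma(x')\|\le C(\omega(t_j)+t_j)\le C\omega(\|x-x'\|).$$

For $(R_\alpha)$, take $\varepsilon_j=\varepsilon$. Using (5) when $m_{j+1}t_{j+1}<\|x-x'\|\le m_jt_j$, we see that $\Gamma$ is Hölder with exponent $\log2/(\log2-n\log(1-\varepsilon))$. This exceeds $\alpha$ for small $\varepsilon$.

Also, for all $i,j$ we have $\|\Gamma_j'\|\le C/m_i$ outside a set of measure $2^nm_i^n$. Thus $\operatorname{meas}\{\|\Gamma_j'\|>\lambda\}\le C\lambda^{-n}$ uniformly in $j$. The sequence $\Gamma_j$ is therefore bounded in $W^{1,p}$ for $p<n$, and $\Gamma\in W^{1,p}$. The same distribution estimate holds for $\Gamma'$, since $\Gamma=\Gamma_i$ outside the cells of generation $i$.

The remaining steps only glue continuous pieces along polyhedral faces, make locally bi-Lipschitz changes of variable, and compose on the left with locally Lipschitz mappings. These operations preserve both regularity properties.

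*Step 5: folded boundary values.* Define $\Delta_0:Q\to\Pi$ by $\Delta_0(x)=\kappa^{-1}\Gamma(2x)$ for $|x|\le\frac12$, and by

$$\Delta_0\big((\tfrac12+\tau)(z,s)\big)=\big(\tau+(1-\tau)|s|\big)(z,1),\qquad (z,s)\in S,\quad 0\le\tau\le\tfrac12 .$$

The definitions agree at $\tau=0$. A point of the outer region can be moved to $\tau=0$ within its level set, by keeping $z$ and $\tau+(1-\tau)|s|$ fixed. Hence $\Delta_0$ is a collapsing.

Now map each segment $\{z\}\times[|z|,1]$ of $\Pi$ increasingly and affinely onto $\{z\}\times[\max\{|z|,\frac12\},1]$. This is a Lipschitz homeomorphism of $\Pi$ onto $\Pi\cap\{s\ge\frac12\}$ which fixes $\Delta_0(S)$ pointwise. Follow it by $(z,s)\mapsto(z/s,2s-1)$. Composing with $\Delta_0$, we obtain a collapsing

$$\Delta:Q\to Q\cap\{s\ge0\}$$

which equals the fold on $S$.

*Step 6: passage to $D$.* Tile the column $L=[0,\infty)\times[-1,1]^{n-1}$ by translates of $Q$, and use the corresponding translate of $\Delta$ on each. If $y$ belongs to the images of two tiles, then $y$ itself belongs to both pieces of its level set. We thus have a collapsing of $L$ onto $L\cap\{s\ge0\}$, equal to the fold on $\partial L$.

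The homeomorphism

$$(t,v)\mapsto\big(t-\max\{0,(1+t)|v|-1\},\ (1+t)v\big),\qquad t\ge0,\quad v\in[-1,1]^{n-1},$$

maps $L$ onto $E=\{x_1\ge0\}$. It is bi-Lipschitz on bounded sets and commutes with the fold. By conjugation we get a collapsing $G_1:E\to E^+=E\cap\{s\ge0\}$, equal to the fold on $\partial E$.

Suppose $D\ne\mathbb R^n$. In suitable coordinates, each of $D$, $E$, $E^+$ is the epigraph of a Lipschitz function, so they are bi-Lipschitz homeomorphic, with boundaries corresponding. Thus $G_1$ yields an admissible $G:D\to D$. Since $G_1(\partial E)$ is a proper subset of $\partial E^+$, some ball centred on $\partial D$ misses the closed set $G(\partial D)$. This ball contains points of $\operatorname{int}D$ and points outside $G(D)$. Hence $d(G)=0$.

Suppose $D=\mathbb R^n$. Extend $G_1$ so that it commutes with reflection in $\partial E$. The result is a collapsing $G_2$ of $\mathbb R^n$ onto $\{s\ge0\}$, since again a point with two pieces in its level set belongs to both. Put

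$$\Theta(z,s)=\frac{(2sz,\ s^2-\|z\|^2)}{\|(z,s)\|},\qquad\Theta(0)=0. \tag{6}$$

This Lipschitz mapping preserves the Euclidean norm and doubles the angle with the positive $s$-axis. It sends $\{s\ge0\}$ onto $\mathbb R^n$. Its level sets there are points and the connected spheres $\{\|z\|=\text{const},\ s=0\}$. So $G=\Theta G_2$ is admissible. Finally, $d(G)=d(\Theta)d(G_2)=0$, because $G_2$ is not onto $\mathbb R^n$. □

Two lemmas turn this mapping into an unsolvable problem. Write $B(q,r)$ for the open Euclidean ball and $\bar B(q,r)$ for its closure.

**LEMMA 1.** *Let $n\ge2$, let $G$ be admissible with $d(G)=0$, and let $\bar B(q,r)\subset\operatorname{int}D$. There is a continuous $h:D\to\mathbb R^n$ such that, for every $x$,*

$$h(x)\ne q,\quad\text{and either } h(x)=G(x)\ \text{ or }\ h(x),G(x)\in\bar B(q,r). \tag{7}$$

*Moreover, $h=G$ outside $G^{-1}(B(q,r))$, and $h$ inherits $(R_\omega)$ or $(R_\alpha)$ from $G$.*

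**Proof.** The set $U=G^{-1}(B(q,r))$ is open in $\mathbb R^n$ and connected. It therefore contains a compact connected smooth $n$-manifold $W$ whose interior contains $G^{-1}(q)$.

Hopf's extension theorem says that a mapping $\partial W\to S^{n-1}$ of total degree zero extends over $W$ [5, Chapter 5]. As $B(q,r)\setminus\{q\}\cong S^{n-1}\times(0,r)$, we obtain a continuous $h_0$ which equals $G$ off $W$ and maps $U$ into $B(q,r)\setminus\{q\}$.

Take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $W$. Then $h=\chi h_1+(1-\chi)G$ has the required properties if $h_1$ is smooth and sufficiently close to $h_0$ on the support of $\chi$. □

For $q\in\mathbb R^n$, $r>0$ and $0<c<1$, define $J(q)=q$ and

$$J(q+v)=q+\phi(\|v\|)\frac v{\|v\|},\qquad \phi(t)=\min\Big\{t,\ \frac{\max\{t-r,0\}}c\Big\}.$$

The mapping $J$ is Lipschitz. It sends $\bar B(q,r)$ to $q$, maps the complement of this ball bijectively onto $\mathbb R^n\setminus\{q\}$, and is the identity outside $B(q,r/(1-c))$.

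**LEMMA 2.** *Let $q\in\operatorname{int}K$, and let $G,h$ be mappings of an arbitrary set into $\mathbb R^n$ satisfying (7). Put $f=h-q$ and $g=JG$. Then $f$ is $c$-strongly monotone with respect to $g$, $\|f-g+q\|\le r$, and $\langle f(x),g(x)\rangle>0$ whenever $f(x)\in K^*$.*

**Proof.** By (7), $g=Jh$. Off two spheres, $J'$ is symmetric, with eigenvalues $\phi'(t)$ and $\phi(t)/t$ in $[0,1/c]$. Integration along a segment gives $J(y)-J(y')=M(y-y')$, where $M$ is symmetric and $0\le M\le c^{-1}I$. Since $M\ge cM^2$, the first assertion follows. The second follows from $0\le t-\phi(t)\le r$.

Finally, $g(x)-q$ is a nonnegative multiple of $f(x)$, so $\langle f(x),g(x)\rangle\ge\langle f(x),q\rangle$. The last number is positive when $f(x)\in K^*$, because $f(x)\ne0$ and $q\in\operatorname{int}K$. □

**REMARK.** Without connected level sets, Lemma 2 gives a Lipschitz counterexample on $D=\mathbb R^n$ for every $n\ge2$. Let $\rho$ be the Lipschitz retraction of $\{s\ge0\}$ onto $\{s\ge0,\ \|x\|\ge r\}$ along the rays from $(0,-r)$. The mappings $G=q+\Theta(z,|s|)$ and $h=q+\Theta\rho(z,|s|)$ satisfy (7), and $JG$ is proper and onto.

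**THEOREM 1.** *Let $n\ge3$, and let $K\subset D\subset\mathbb R^n$ be closed convex cones with $\operatorname{int}K\ne\emptyset$. Let $0<c<1$ and $\delta>0$, and choose either $(R_\omega)$, with $\omega$ as in (1), or $(R_\alpha)$. There are $f,g:D\to\mathbb R^n$ such that:*

1) *$\|f(x)-f(y)\|\le\|g(x)-g(y)\|+\delta$ for all $x,y\in D$,*
2) *$f$ is $c$-strongly monotone with respect to $g$,*
3) *$g$ is admissible,*
4) *$f$ and $g$ have the chosen regularity property,*

*and problem (I.C.P.) has no solution.*

**Proof.** Choose $q$ and $0<r\le\delta/2$ with $\bar B(q,r/(1-c))\subset\operatorname{int}K$. Take $G$ from the degree zero theorem, $h$ from Lemma 1, and $f,g$ from Lemma 2. The restriction of $J$ to $D$ is admissible, and hence so is $g=JG$. The other assertions follow from the two lemmas. □

For $D=K$ and $c>\frac12$, all the assumptions of Isac's theorem hold with $k=1$, apart from the term $\delta$.

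## 3.

We now show that the regularity in Theorem 1 cannot be much improved. Cases a) and b) below use classical arguments; for b), compare [11]. Case c) comes from a count of large level sets.

**THEOREM.** [*Nonzero degree*] *An admissible $g:D\to D$ has $d(g)\ne0$ in each of the following cases:*

a) *$n\le2$;*

b) *$g\in W^{1,n}_{\rm loc}(\operatorname{int}D)$;*

c) *$n\ge3$, and on each compact subset of $\operatorname{int}D$ the mapping $g$ has modulus of continuity $O(t(\log1/t)^a)$ as $t\to0$, where $0\le a<1/(n\lfloor n/2\rfloor)$.*

**Proof.** a) For $n=1$, $g$ is nondecreasing or nonincreasing and onto, so $d(g)=\pm1$.

Let $n=2$ and suppose $d(g)=0$. Apply Lemma 1 to $g$. Since $D$ is convex, $h-q$ has a continuous argument. On $g^{-1}(\partial B(q,r))$ we have $h=g$, so this argument is constant on each of the connected level sets there. It therefore induces a continuous argument on the circle $\partial B(q,r)$, which is impossible.

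b) We may assume $n\ge3$. Put $\Omega=g^{-1}(\operatorname{int}D)$, an open subset of $\operatorname{int}D$. For every closed ball $B\subset\Omega$, the set $g(B)$ lies in the convex hull of $g(\partial B)$.

Indeed, otherwise some open half-space $W$ meets $g(B)$ and misses $g(\partial B)$. The connected set $g^{-1}(W\cap D)$ then lies in $B$, so $W\cap D\subset g(B)\subset\operatorname{int}D$. Thus $W\cap D$ is nonempty, bounded, and both open and closed in $W$, a contradiction.

Morrey's inequality on spheres, integrated over radii between $r$ and $2r$, now gives

$$\big(\operatorname{diam}g(B(x,r))\big)^n\le C\int_{B(x,2r)}\|g'\|^n\qquad\text{if }\bar B(x,2r)\subset\Omega .$$

By the theorems of Lebesgue and Stepanov, $g$ is differentiable almost everywhere in $\Omega$. A Whitney covering gives $\operatorname{meas}g(U)\le C\int_U\|g'\|^n$ for open $U\subset\Omega$, so null subsets of $\Omega$ have null images. The points where $g$ is differentiable with zero Jacobian also have a null image.

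Since $g(\Omega)=\operatorname{int}D$, there is a point where $g$ has an invertible derivative. This point is isolated in its level set, and so it is the whole level set. Hence $d(g)=\pm1$.

c) Suppose $|d(g)|\ne1$, and put $m=\lfloor n/2\rfloor$. Fix an open ball $Y$ with $\bar Y\subset\operatorname{int}D$, and a compact convex neighbourhood $X\subset\operatorname{int}D$ of $g^{-1}(\bar Y)$. For small $t$, let $\mu(t)=Ct(\log1/t)^a$ be a modulus of continuity of $g$ on $X$. Put

$$E_t=\{y\in Y:\operatorname{diam}g^{-1}(y)\ge t\}.$$

*Claim.* Let $\Sigma,\Sigma'\subset Y$ be round spheres of dimensions $m$ and $n-1-m$, with linking number $\pm1$ and $\operatorname{dist}(\Sigma,\Sigma')>3\mu(t)$. Then $E_t$ meets $\Sigma\cup\Sigma'$.

Suppose not. By compactness, there is $0<\eta<\mu(t)$ such that $B(y,\eta)\subset Y$ and $\operatorname{diam}g^{-1}(B(y,\eta))<t$ for all $y\in\Sigma\cup\Sigma'$. Cover the spheres by finitely many balls $B(g(x_i),\eta)$, take a subordinate smooth partition of unity $\psi_i$, and put $\sigma=\sum\psi_ix_i$. Then $\sigma:\Sigma\cup\Sigma'\to X$ satisfies

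$$\|\sigma(y)-x\|<t\ \text{ whenever }\|g(x)-y\|<\eta,\qquad\text{and so}\qquad\|g\sigma(y)-y\|\le\mu(t). \tag{8}$$

In particular, $\sigma(\Sigma)$ and $\sigma(\Sigma')$ are disjoint.

Choose a smooth $\tilde g$ on $\operatorname{int}D$, transverse to $\Sigma'$, with $\|\tilde g-g\|<\eta$. Then $M=\tilde g^{-1}(\Sigma')\subset X$ is a closed oriented manifold, and $\tilde g:M\to\Sigma'$ has degree $\pm d(g)$. For $x\in M$, (8) shows that $g$ sends the segment $[x,\sigma\tilde g(x)]$ to within $2\mu(t)$ of $\Sigma'$. These segments therefore miss $\sigma(\Sigma)$. The linking numbers thus satisfy

$$\operatorname{lk}(\sigma|_\Sigma,M)=\pm d(g)\operatorname{lk}(\sigma|_\Sigma,\sigma|_{\Sigma'}).$$

On the other hand, extend $\sigma|_\Sigma$ to a smooth mapping $\bar\sigma$ of a ball into $\operatorname{int}D$, transverse to $M$. Up to sign, the intersection number of $\bar\sigma$ with $M$ is that of $\tilde g\bar\sigma$ with $\Sigma'$. Since $\|\tilde g\sigma(y)-y\|<2\mu(t)$ on $\Sigma$, we get

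$$\operatorname{lk}(\sigma|_\Sigma,M)=\pm\operatorname{lk}(\tilde g\sigma|_\Sigma,\Sigma')=\pm\operatorname{lk}(\Sigma,\Sigma')=\pm1 .$$

So $d(g)$ divides $1$. This contradiction proves the claim.

Fix one linked pair of spheres of these dimensions in $[0,\frac12]^n$, and let $4\theta$ be their distance. Let $R\subset Y$ be a cube of small side $r$, divided into $N^n$ equal subcubes with $N\ge1/\theta$. Define $t$ by $\mu(t)=\theta r$.

Scale the pair by $r$, and translate it within $R$ by the vectors of a cube of side $r/2$. By the claim, every translate meets $E_t$. Both spheres have dimension at most $m$, so the vectors whose translates meet a given subcube have measure at most $Cr^nN^{m-n}$. Hence

$$\text{a proportion at least } C^{-1}N^{-m}\text{ of the subcubes of }R\text{ meet }E_t. \tag{9}$$

Consider the finite measure $\nu(V)=\operatorname{meas}(X\cap g^{-1}(V))$. The Hardy–Littlewood maximal inequality gives a set $Z\subset Y$ of positive measure such that $\nu(\bar B(y,\varrho))\le C\varrho^n$ for all $y\in Z$ and $\varrho>0$.

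Suppose that a subcube contains both $y\in Z$ and $y'\in E_t$. Define $u\le t$ by $\mu(u)=r/N$. The set $g^{-1}(y')$ is connected and has diameter at least $t$, so its $u$-neighbourhood has measure at least $C^{-1}tu^{n-1}$. For small $r$ this neighbourhood lies in $X$, and $g$ maps it into $\bar B(y,(1+\sqrt n)r/N)$. Thus $tu^{n-1}\le C(r/N)^n$.

With $\ell=\log(N/r)$, we have $t\ge C^{-1}r\ell^{-a}$ and $u\ge C^{-1}(r/N)\ell^{-a}$. It follows that

$$N\le C\big(\log(N/r)\big)^{an}. \tag{10}$$

Now take nested grids of sides $r_0=1$, $r_j=r_{j-1}/N_j$, where $N_j=\lceil j^{1/m}\rceil$. We have $\log(1/r_j)\le Cj\log j$ and $an<1/m$. So (10) fails for $r=r_{j-1}$, $N=N_j$ and all large $j$.

By (9), in each cube of side $r_{j-1}$ contained in $Y$, a proportion at least $1/(Cj)$ of the subcubes therefore miss $Z$. Since $\sum1/j=\infty$, the set $Z$ has measure zero. This contradiction proves that $d(g)=\pm1$. □

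**THEOREM 2.** *Let $K\subset D\subset\mathbb R^n$ be closed convex cones with $\operatorname{int}D\ne\emptyset$. Suppose that:*

1) *$g:D\to D$ is admissible,*
2) *$f:D\to\mathbb R^n$ is continuous and $c$-strongly monotone with respect to $g$ for some $c>0$,*
3) *$n\le2$, or one of $f,g$ has the regularity described in b) or c).*

*Then problem (I.C.P.) has a solution.*

**Proof.** Assumption 2) gives $c\|g(x)-g(y)\|\le\|f(x)-f(y)\|$. So the regularity of $f$ passes to $g$, by difference quotients in case b). Hence $d(g)\ne0$.

Choose $x_0$ with $g(x_0)=0$, a number $R>\|f(x_0)\|/c$, and $q\in\operatorname{int}D$. Let $F(x)$ be the projection of $g(x)-f(x)$ on $K_R=K\cap\bar B(0,R)$.

For $0<\lambda\le1$, the mapping $(1-\lambda)F+\lambda q$ takes its values in a fixed bounded subset of $\operatorname{int}D$. Its coincidence points with $g$ therefore stay in a bounded set and avoid $\partial D$. At $\lambda=1$ the degree of the difference is $d(g)$, so by homotopy invariance a coincidence point exists for each $\lambda$. Letting $\lambda\to0$, we obtain $x$ with $g(x)=F(x)$. This means that $g(x)\in K_R$ and

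$$\langle f(x),v-g(x)\rangle\ge0\qquad(v\in K_R). \tag{11}$$

Taking $v=0$ and using 2), we find

$$c\|g(x)\|^2\le\langle f(x)-f(x_0),g(x)\rangle\le\|f(x_0)\|\,\|g(x)\| .$$

Thus $\|g(x)\|<R$, and (11) extends by convexity to every $v\in K$. The choices $v=0$, $v=2g(x)$ and $v\in g(x)+K$ show that $x$ solves (I.C.P.). □

**COROLLARY 1.** *Let $n$, $K$, $D$ be as in Theorem 1, and let $\mathcal F$ be a class of mappings. Consider the assertion that (I.C.P.) is solvable whenever $g$ is admissible and $f\in\mathcal F$ is continuous and strongly monotone with respect to $g$.*

1) *For $\mathcal F=C^{0,\alpha}_{\rm loc}$, $0<\alpha\le1$, it holds if and only if $\alpha=1$.*
2) *For $\mathcal F=W^{1,p}_{\rm loc}$, $p\ge1$, it holds if and only if $p\ge n$.*
3) *For the class with local modulus $O(t(\log1/t)^a)$, it holds if $0\le a<1/(n\lfloor n/2\rfloor)$ and fails if $a>1$.*

**Proof.** Combine Theorems 1 and 2. □

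The same results apply to the range hypothesis of [10], which is the form that Minty's surjectivity theorem takes for pairs.

**COROLLARY 2.** *Let $g:\mathbb R^n\to\mathbb R^n$ be admissible, and let $f$ be continuous with $\langle f(x)-f(y),g(x)-g(y)\rangle\ge0$ for all $x,y$. In cases a), b) and c), $g+\lambda f$ is onto for every $\lambda>0$. For $n\ge3$ there is such a pair, locally Hölder of every exponent less than one, for which $g+\lambda f$ is onto for no $\lambda>0$.*

**Proof.** For the first assertion, apply Theorem 2 to $g+\lambda f-y$ and $g$, with $K=D=\mathbb R^n$.

For the second, use the pair constructed in Theorem 1 with $\omega(t)=t(\log1/t)^2$ near zero. There $g(x)+\lambda f(x)-q$ is a positive multiple of $f(x)\ne0$, so the value $q$ is omitted. □

Finally, Theorem 2 does not extend to infinite dimensions. It fails even for the completely continuous perturbations of Fredholm operators which are singled out in [6].

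**COROLLARY 3.** *Let $D=H$ be infinite dimensional, let $K$ contain three linearly independent vectors, and let $0<c<1$. There are Lipschitz mappings $f,g:H\to H$ such that:*

1) *$g$ is a collapsing of $H$ onto $H$,*
2) *$g$ is the sum of a linear Fredholm operator and a mapping with finite dimensional range,*
3) *$f$ is $c$-strongly monotone with respect to $g$,*

*and problem (I.C.P.) has no solution.*

**Proof.** Identify the span $V$ of the three vectors isometrically with $\mathbb R^3$. Their sum $q$ is an interior point of $K\cap V$ relative to $V$.

The mapping $\pi(u)=(u_1,u_2,\sqrt{u_3^2+u_4^2})$ is a Lipschitz collapsing of $\mathbb R^4$ onto a half-space of $V$. With $\Theta$ from (6) and $\rho$ from the Remark, the mappings $G=q+\Theta\pi$ and $h=q+\Theta\rho\pi$ satisfy (7). Lemma 2, applied to $K\cap V$, gives Lipschitz mappings $f_0,g_0:\mathbb R^4\to V$, and $g_0=JG$ is a collapsing.

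Since $H$ is infinite dimensional, we may identify the domain isometrically with $\mathbb R^4\oplus V^\perp$. Put

$$f(u,w)=f_0(u)+w,\qquad g(u,w)=g_0(u)+w .$$

Properties 1)–3) follow at once. If $f(u,w)\in K^*$, then $f_0(u)$ is nonnegative on $K\cap V$, and Lemma 2 gives

$$\langle f(u,w),g(u,w)\rangle=\langle f_0(u),g_0(u)\rangle+\|w\|^2>0 .$$

Hence there is no solution. □
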